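\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bD}{\partial\Omega_D}
\newcommand{\bN}{\partial\Omega_N}
\newcommand{\HD}{H^1_D(\Omega)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Boundary stabilization of the wave equation\\ by means of a penalized Rellich relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cornilleau and Loh\'eac on exponential and rational stabilization of the wave equation by a linear or quasi-linear Neumann feedback. As in their work, the domain is bounded and $C^2$, the multiplier is a Lipschitz vector field satisfying a positivity condition and sign conditions on the boundary, and the Dirichlet and Neumann parts may meet along an interface where an orientation condition holds.

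The proof uses no information on the singularities at the interface. We replace the Dirichlet condition by an explicit potential and apply the classical Rellich relation to the resulting Neumann problem. The argument is the same in every dimension.
\end{abstract}

\section*{Introduction}

This paper deals with waves in a bounded domain $\Omega\subset\mathbb R^n$ whose boundary is held fixed on one part and damped on the other:
\[
(S)\qquad\left\{\begin{array}{ll}
u''-\Delta u=0&\text{in }\Omega\times(0,\infty),\\
u=0&\text{on }\bD\times(0,\infty),\\
\partial_\nu u=-(m\cdot\nu)\,g(u')&\text{on }\bN\times(0,\infty),\\
u(0)=u_0,\quad u'(0)=u_1&\text{in }\Omega.
\end{array}\right.
\]
Here $\nu$ is the outward unit normal, $g$ is a non-decreasing function, and $m$ is a vector field with $m\cdot\nu\ge0$ on $\bN$ and $m\cdot\nu\le0$ on $\bD$. One wants a decay rate for the energy
\[
E(t)=\frac12\int_\Omega\bigl(|u'(t)|^2+|\nabla u(t)|^2\bigr)\,dx .
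\]

The multiplier method integrates the equation against $m\cdot\nabla u$ by means of a Rellich relation. This is legitimate when $u(t)\in H^2(\Omega)$. That regularity fails in general if the two parts of the boundary meet along an interface $\Gamma$. Grisvard \cite{G2} analyzed the singularities in dimensions two and three, and Komornik and Zuazua \cite{KZ} used his analysis to obtain stabilization with $m=x-x_0$. Higher dimensions were reached by Moussaoui \cite{Mo} and by Bey, Loh\'eac and Moussaoui \cite{BLM}. Cornilleau, Loh\'eac and Osses \cite{CLO} treated rotated multipliers, and Cornilleau and Loh\'eac \cite{CL} a general class of Lipschitz multipliers.

The proof in \cite{CL} rests on \cite{BLM,CLO}. One splits $u$ into a regular part and a singular part with a coefficient in $H^{1/2}(\Gamma)$, establishes tangential regularity and weighted integrability of $\nabla u$ on the boundary, and computes the flux through a shrinking tube around $\Gamma$. The result is an extra term $\int_\Gamma m\cdot\tau\,|\zeta|^2$ in the Rellich relation, where $\tau$ is the conormal pointing out of $\bN$. This term is then discarded under the assumption $m\cdot\tau\le0$. We know of no earlier proof that avoids this analysis. The recent work \cite{Y} still relies on it, and the microlocal approach of \cite{CR} concerns internal damping in smooth domains.

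We prove the required inequality directly. Let $\delta$ be the distance to $\bD$. The sign conditions on $\bD$ and on $\Gamma$ imply the single inequality
\[
m\cdot\nabla\delta\ge-K\delta\quad\text{a.e. in }\Omega .
\]
We replace the Dirichlet condition by the potential $V=\eps(\delta+\eps)^{-4}$ and impose a Neumann condition on the whole boundary. The new elliptic problem has no interface, so its solution is in $H^2(\Omega)$. Moreover $m\cdot\nabla V\le4KV$, so the potential contributes to the Rellich relation at most a multiple of the penalization energy, which tends to zero. The only elliptic regularity result we use is the standard one for the Neumann problem.

The individual tools are classical. Penalization by a large potential is a standard device, our weighted estimate is of Caccioppoli--Agmon type \cite{A}, and the inequality for $\delta$ comes from the nearest-point computation in the Bony--Brezis theorem on invariant sets \cite{Bo,B1}. Pohozaev-type inequalities have been derived from approximating problems in other settings, for instance near cracks \cite{DL}. The passage from the Rellich inequality to decay follows \cite{KZ,Ko,CL}, with a difference inequality in the manner of Nakao \cite{N}. Our contribution is the penalization argument of Section 2.

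\section{Notations and main results}

Let $n\ge2$ and assume that
\begin{equation}\label{G}
\Omega\subset\mathbb R^n\text{ is a bounded connected open set of class }C^2 .
\end{equation}
Let $m\in W^{1,\infty}(\Omega;\mathbb R^n)$, so that $m$ is Lipschitz on $\overline\Omega$. Put $R=\|m\|_\infty$, and let $\lambda_m(x)$ be the least eigenvalue of the symmetric part of $\nabla m(x)$. The condition on the multiplier is
\begin{equation}\label{M}
c:=\frac12\Bigl(\essinf_\Omega\dv m-\esssup_\Omega\,(\dv m-2\lambda_m)\Bigr)>0 .
\end{equation}
The boundary, with surface measure $\sigma$, is partitioned into $\bD$ and $\bN$. We assume that
\begin{equation}\label{P}
\begin{gathered}
\overline{\bD}\text{ and }\overline{\bN}\text{ are $C^1$ submanifolds of }\partial\Omega\\
\text{with common boundary }\Gamma\text{ (possibly empty), and }\sigma(\bD)>0 .
\end{gathered}
\end{equation}
In \cite{CL}, $\Gamma$ and the nearby part of $\partial\Omega$ are taken of class $C^3$; we shall not need this. Since $\sigma(\Gamma)=0$, we may include $\Gamma$ in $\bD$, so that $\bD$ is closed and $\bN$ is relatively open. On $\Gamma$, let $\tau$ be the unit vector tangent to $\partial\Omega$, normal to $\Gamma$, and pointing from $\bN$ into $\bD$. The sign conditions are
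\begin{gather}
m\cdot\nu\ge0\ \text{ on }\bN,\qquad m\cdot\nu\le0\ \text{ on }\bD,\label{S1}\\
m\cdot\tau\le0\ \text{ on }\Gamma.\label{S2}
\end{gather}
Thus $d\mu=m\cdot\nu\,d\sigma$ is a finite non-negative measure on $\bN$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $\HD$ for the space of functions of $H^1(\Omega)$ with zero trace on $\bD$. By Poincar\'e's inequality, $\|\nabla v\|$ is an equivalent norm on $\HD$.

\subsection*{Boundary stabilization}

We assume that $g:\mathbb R\to\mathbb R$ is non-decreasing and that, for some $p\ge1$ and $k_\pm>0$,
\begin{equation}\label{F}
k_-\min\{|s|,|s|^p\}\le|g(s)|\le k_+|s| .
\end{equation}
By monotonicity, it makes no difference whether this is required for almost every $s$ or for every $s$. If $g$ has jumps, we fill them in as usual, and $g(u')$ denotes a measurable selection of the resulting maximal monotone graph. Such a selection obeys the same bounds.

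As in \cite{CL}, solutions are those given by the theory of maximal monotone operators \cite{B2,Ko}. Problem $(S)$ defines a semigroup of contractions on $\mathcal H=\HD\times L^2(\Omega)$. For a dense set of data the solution is \emph{strong}: the map $t\mapsto(u,u')$ is Lipschitz with values in $\mathcal H$, and for almost every $t$ we have $u'\in\HD$ and
\begin{equation}\label{W}
\int_\Omega(u''\varphi+\nabla u\cdot\nabla\varphi)\,dx+\int_{\bN}g(u')\varphi\,d\mu=0
\qquad\forall\varphi\in\HD .
\end{equation}
The following two statements are Theorems 1 and 2 of \cite{CL}.

\subsubsection*{Exponential boundary stabilization}

\begin{theorem}\label{T1}
Assume \eqref{G}--\eqref{F} with $p=1$. There is $C>0$ such that, for all $(u_0,u_1)\in\mathcal H$, the solution of $(S)$ satisfies
\[
E(t)\le E(0)\exp(1-t/C)\qquad\forall t\ge0 .
\]
\end{theorem}

\subsubsection*{Rational boundary stabilization}

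\begin{theorem}\label{T2}
Assume \eqref{G}--\eqref{F} with $p>1$. There is $T>0$ such that, for all $(u_0,u_1)\in\mathcal H$, the solution of $(S)$ satisfies
\[
E(t)\le C\,t^{-2/(p-1)}\qquad\forall t\ge T,
\]
where $C$ depends on the initial data only through $E(0)$.
\end{theorem}

\begin{remark}
The minus sign in this exponent is missing, by a misprint, in the arXiv text of \cite{CL}. That paper also contains a controllability theorem. It concerns the pure Dirichlet problem, where there is no singularity, and we do not revisit it.
\end{remark}

Section 2 proves the Rellich inequality, and Section 3 deduces Theorems \ref{T1} and \ref{T2}. Section 4, which is not needed for these theorems, adapts the proof to the plane domains with corners of \cite[Remark 3]{CL}, cusps excepted.

\section{Rellich relation}

For a Lipschitz vector field $q$ and $\xi\in\mathbb R^n$, put
\[
Q_q(\xi)=(\dv q)\,|\xi|^2-2\,\xi\cdot(\nabla q)\xi .
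\]

\subsection{A regular case}

We use the following standard fact \cite[Section 2.4.2]{G1}. Under \eqref{G}, if $w\in H^1(\Omega)$ is a weak solution of a Neumann problem with $\Delta w\in L^2(\Omega)$ and $\partial_\nu w\in H^{1/2}(\partial\Omega)$, then $w\in H^2(\Omega)$. For such functions we have the classical Rellich relation.

\begin{proposition}\label{RR}
If $w\in H^2(\Omega)$, and the field $q$ and the function $V$ are Lipschitz, then
\begin{align*}
2\int_\Omega(\Delta w-Vw)\,q\cdot\nabla w\,dx
={}&\int_\Omega\bigl(Q_q(\nabla w)+\dv(Vq)\,w^2\bigr)\,dx\\
&+\int_{\partial\Omega}\bigl(2\,\partial_\nu w\;q\cdot\nabla w-q\cdot\nu\,(|\nabla w|^2+Vw^2)\bigr)\,d\sigma .
\end{align*}
\end{proposition}

\begin{proof}
Apply the divergence theorem to the $W^{1,1}$ field $2(q\cdot\nabla w)\nabla w-(|\nabla w|^2+Vw^2)\,q$.
\end{proof}

\subsection{The Dirichlet part}

Let $\delta(x)=\operatorname{dist}(x,\bD)$. The next lemma is the only place where \eqref{S2} is used.

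\begin{lemma}\label{geo}
Under \eqref{G} and \eqref{P}--\eqref{S2}, there is $K\ge0$ such that $m\cdot\nabla\delta\ge-K\delta$ a.e. in $\Omega$.
\end{lemma}

\begin{proof}
A bounded $C^2$ domain satisfies a uniform exterior ball condition, so there is $\kappa>0$ with
\begin{equation}\label{ball}
(x-y)\cdot\nu(y)\le\kappa|x-y|^2\qquad(x\in\Omega,\ y\in\partial\Omega).
\end{equation}
Let $\delta$ be differentiable at $x\in\Omega$, and let $y$ be a nearest point of $\bD$. Then $\delta(x)\nabla\delta(x)=x-y$. Write $x-y=s\,\nu(y)+z$, with $z$ tangent to $\partial\Omega$ at $y$. Since $y$ minimizes the distance, $z=0$ if $y\notin\Gamma$, and $z=-\beta\tau(y)$ with $\beta\ge0$ if $y\in\Gamma$. Hence $m(y)\cdot z\ge0$ by \eqref{S2}. Also $s\le\kappa\delta(x)^2$ and $-R\le m(y)\cdot\nu(y)\le0$. Therefore
\[
m(x)\cdot(x-y)\ge m(y)\cdot(x-y)-\operatorname{Lip}(m)\,\delta(x)^2
\ge-\bigl(\kappa R+\operatorname{Lip}(m)\bigr)\delta(x)^2 .\qedhere
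\]
\end{proof}

We also recall a well-known density property.

\begin{lemma}\label{dens}
Under \eqref{G} and \eqref{P}, the functions vanishing near $\bD$ are dense in $\HD$.
\end{lemma}

\begin{proof}
Use a partition of unity. A piece supported away from $\Gamma$, in a small enough ball, either vanishes near $\bD$ or belongs to $H^1_0(\Omega)$, where test functions are dense. For a piece $\varphi$ supported near a point of $\Gamma$, take a $C^1$ chart in which $\Omega=\{x_n>0\}$ and $\bD=\{x_n=0,\ x_1\le0\}$. The translates $\varphi_s=\varphi(\cdot-se_1)$ tend to $\varphi$ as $s\downarrow0$ and have zero trace on $\{x_1<s\}$. Let $\eta(x_1)$ be smooth, equal to $1$ for $x_1\le s/2$ and to $0$ for $x_1\ge s$. Then $\eta\varphi_s\in H^1_0$, and $(1-\eta)\varphi_s$ vanishes near $\bD$.
\end{proof}

\subsection{General case}

\begin{theorem}\label{T3}
Assume \eqref{G} and \eqref{P}--\eqref{S2}, with $m$ Lipschitz. Let $f\in L^2(\Omega)$ and $h\in L^2(\bN,\mu)$, and let $u\in\HD$ satisfy
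\begin{equation}\label{mixed}
\int_\Omega\nabla u\cdot\nabla\varphi\,dx=\ell(\varphi):=\int_\Omega f\varphi\,dx+\int_{\bN}h\varphi\,d\mu
\qquad\forall\varphi\in\HD .
\end{equation}
Then
\begin{equation}\label{RI}
-2\int_\Omega f\,m\cdot\nabla u\,dx\le\int_\Omega Q_m(\nabla u)\,dx+R^2\int_{\bN}h^2\,d\mu .
\end{equation}
\end{theorem}

\begin{proof}
The solution $u\in\HD$ depends continuously on $h\in L^2(\bN,\mu)$, and so do both sides of \eqref{RI}. We may thus assume that $h$ is Lipschitz with compact support in $\bN$, and we extend it by zero to $\partial\Omega$. For $0<\eps\le1$, define the Lipschitz functions
\[
\chi=\frac{\delta}{\delta+\eps},\qquad
\theta=\frac{\eps}{(\delta+\eps)^2},\qquad
V=\frac{\eps}{(\delta+\eps)^4}.
\]
Below, $C$ is independent of $\eps$ and limits are taken as $\eps\to0$. From $|\nabla\delta|\le1$ and Lemma \ref{geo} we get, a.e. in $\Omega$,
\begin{equation}\label{weights}
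1-\chi\le C\theta,\quad|\nabla\chi|\le\theta,\quad\theta^2=\eps V,\quad
|\nabla\theta|^2\le4\theta V,\quad m\cdot\nabla V\le4KV .
\end{equation}

\medskip\noindent\emph{Step 1: the penalized problem.}
For $v\in H^1(\Omega)$, put $J(v)=\int_\Omega(|\nabla v|^2+Vv^2)\,dx$. By \eqref{weights},
\begin{equation}\label{small}
\|(1-\chi)v\|+\|v\nabla\chi\|\le C\|\theta v\|\le C\sqrt{\eps J(v)} .
\end{equation}
Poincar\'e's inequality for $\chi v\in\HD$ then gives $\|\chi v\|_{H^1}^2+\|v\|_{H^1}^2\le CJ(v)$. So there is a unique $w=w_\eps\in H^1(\Omega)$ such that
\begin{equation}\label{pen}
\int_\Omega(\nabla w\cdot\nabla\varphi+Vw\varphi)\,dx=\ell(\varphi)\qquad\forall\varphi\in H^1(\Omega).
\end{equation}
Since $J(w)=\ell(w)\le C\sqrt{J(w)}$, the quantities $J(w)$, $\|w\|_{H^1}$ and $\|\chi w\|_{H^1}$ are bounded.

By \eqref{small}, any weak limit point of $w$ in $H^1(\Omega)$ is also one of $\chi w$, so it belongs to $\HD$. It satisfies \eqref{mixed} for every $\varphi$ vanishing near $\bD$, because $V\le C\eps$ on the support of such a $\varphi$. By Lemma \ref{dens} it equals $u$. Hence $w\rightharpoonup u$ in $H^1(\Omega)$. As $\ell(u)=\|\nabla u\|^2$, it follows that
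\begin{equation}\label{conv}
\|\nabla(w-u)\|^2+\int_\Omega Vw^2\,dx=\ell(w)-2\int_\Omega\nabla w\cdot\nabla u\,dx+\ell(u)\longrightarrow0 .
\end{equation}

\medskip\noindent\emph{Step 2: a weighted estimate.}
Take $\varphi=\theta w$ in \eqref{pen}. By \eqref{weights}, $|w\,\nabla\theta\cdot\nabla w|\le\frac12\theta|\nabla w|^2+2Vw^2$, so
\begin{equation}\label{agmon}
\frac12\int_\Omega\theta\,(|\nabla w|^2+Vw^2)\,dx\le\ell(\theta w)+2\int_\Omega Vw^2\,dx\longrightarrow0 .
\end{equation}
Here $\ell(\theta w)\to0$ because $\|\theta w\|\le C\sqrt\eps$, $\theta\le C\eps$ on the support of $h$, and the trace of $w$ is bounded in $L^2(\partial\Omega)$.

\medskip\noindent\emph{Step 3: the Rellich relation for $w$.}
Equation \eqref{pen} is the Neumann problem
\[
\Delta w-Vw=-f\ \text{ in }\Omega,\qquad\partial_\nu w=(m\cdot\nu)\,h\ \text{ on }\partial\Omega .
\]
For fixed $\eps$, the potential is bounded and the boundary datum is Lipschitz, so $w\in H^2(\Omega)$. We apply Proposition \ref{RR} with $q=\chi m$, which vanishes on $\bD$. The boundary integral is
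\[
\int_{\bN}\chi\,\bigl(2h\,m\cdot\nabla w-|\nabla w|^2-Vw^2\bigr)\,d\mu\le R^2\int_{\bN}h^2\,d\mu .
\]
In the interior, \eqref{weights} gives
\[
Q_{\chi m}(\xi)\le\chi\,Q_m(\xi)+3R\,\theta|\xi|^2,\qquad\dv(V\chi m)\le(C+R\theta)\,V .
\]
Consequently
\begin{align*}
-2\int_\Omega\chi f\,m\cdot\nabla w\,dx\le{}&\int_\Omega\chi\,Q_m(\nabla w)\,dx+R^2\int_{\bN}h^2\,d\mu\\
&+C\int_\Omega Vw^2\,dx+3R\int_\Omega\theta\,(|\nabla w|^2+Vw^2)\,dx .
\end{align*}
The second line tends to zero by \eqref{conv} and \eqref{agmon}. Since $\nabla w\to\nabla u$ in $L^2(\Omega)$ and $\chi\to1$ boundedly in $\Omega$, we obtain \eqref{RI}.
\end{proof}

\section{Linear and quasi-linear stabilization}

Both theorems follow from one estimate of the energy by its loss over a fixed time. In this section, constants do not depend on the initial data unless we say so.

\begin{lemma}\label{loss}
Assume \eqref{G}--\eqref{F}. For every solution of $(S)$, $E$ is non-increasing. Moreover, there are $T>0$ and $C_1\ge1$ such that, for every solution and every $t\ge0$,
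\[
E(t)\le C_1\bigl(d+d^{2/(p+1)}\bigr),\qquad\text{where }d=E(t)-E(t+T).
\]
\end{lemma}

\begin{proof}
By density and the contraction property, it suffices to consider strong solutions. Taking $\varphi=u'$ in \eqref{W} gives
\begin{equation}\label{diss}
E'=-\int_{\bN}u'g(u')\,d\mu\le0 .
\end{equation}
Let $a=\essinf_\Omega\dv m-c$. By \eqref{M}, a.e. in $\Omega$,
\begin{equation}\label{coer}
a-\dv m\le-c,\qquad Q_m(\xi)-a|\xi|^2\le-c|\xi|^2 .
\end{equation}
The function $P(t)=\int_\Omega u'\,(2m\cdot\nabla u+au)\,dx$ is locally Lipschitz, and $|P|\le C_0E$ by Poincar\'e's inequality. For almost every $t$, its derivative is the sum of the following three terms:
\begin{align*}
2\int_\Omega u''\,m\cdot\nabla u\,dx&\le\int_\Omega Q_m(\nabla u)\,dx+R^2\int_{\bN}g(u')^2\,d\mu,\\
a\int_\Omega u''u\,dx&=-a\|\nabla u\|^2-a\int_{\bN}g(u')\,u\,d\mu,\\
\int_\Omega u'\,(2m\cdot\nabla u'+au')\,dx&=\int_\Omega(a-\dv m)\,|u'|^2\,dx+\int_{\bN}|u'|^2\,d\mu .
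\end{align*}
The first line is Theorem \ref{T3} with $f=-u''$ and $h=-g(u')$. The second is \eqref{W} with $\varphi=u$, and the third is the divergence theorem.

By \eqref{coer}, the integrals over $\Omega$ on the right add up to at most $-2cE$. The trace inequality gives $\int_{\bN}u^2\,d\mu\le CE$. Using Young's inequality and $|g(s)|\le k_+|s|$, we get
\begin{equation}\label{lyap}
P'\le-cE+C\int_{\bN}|u'|^2\,d\mu .
\end{equation}
Fix $T=(2C_0+1)/c$. Considering $|s|\ge1$ and $|s|\le1$ separately in \eqref{F}, we find
\[
s^2\le C\bigl(s\,g(s)+(s\,g(s))^{2/(p+1)}\bigr).
\]
So \eqref{diss} and H\"older's inequality bound the integral of $|u'|^2$ over $\bN\times(t,t+T)$, with respect to $d\mu\,dt$, by $C(d+d^{2/(p+1)})$. Integrating \eqref{lyap} over $(t,t+T)$ therefore gives
\[
cT\,\bigl(E(t)-d\bigr)=cT\,E(t+T)\le2C_0E(t)+C\bigl(d+d^{2/(p+1)}\bigr).
\]
Since $cT-2C_0=1$, the lemma follows.
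\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
Put $E_k=E(kT)$ and $\alpha=(p-1)/2$. Since $d\le E(0)$, Lemma \ref{loss} gives
\[
E_k^{1+\alpha}\le A\,(E_k-E_{k+1}),
\]
where $A=2C_1$ if $p=1$, and $A=C_1^{1+\alpha}\bigl(1+E(0)^{\alpha/(1+\alpha)}\bigr)^{1+\alpha}$ if $p>1$. Given $t\ge0$, let $k=\lfloor t/T\rfloor$, so that $E(t)\le E_k$.

If $p=1$, then $E_{j+1}\le(1-1/A)E_j\le e^{-1/A}E_j$ for all $j$. As $A\ge1$,
\[
E(t)\le E(0)\,e^{-k/A}\le E(0)\exp\bigl(1-t/(AT)\bigr).
\]

If $p>1$, we may assume $E_k>0$. For $j<k$, the convexity of $s\mapsto s^{-\alpha}$ gives
\[
E_{j+1}^{-\alpha}-E_j^{-\alpha}\ge\alpha E_j^{-\alpha-1}(E_j-E_{j+1})\ge\alpha/A .
\]
Hence $E_k^{-\alpha}\ge\alpha k/A$. For $t\ge T$ we have $k\ge t/(2T)$, and so $E(t)\le\bigl(2AT/(\alpha t)\bigr)^{1/\alpha}$.
\end{proof}

\section{Plane domains with corners}

\begin{proposition}
Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain whose boundary consists of finitely many $C^2$ arcs, meeting only at the points of $\Gamma$, with interior angles $\varpi\in(0,\pi]$. Assume $\sigma(\bD)>0$, \eqref{M} and \eqref{F}. Assume \eqref{S1} on each arc, and \eqref{S2} only at the points where $\varpi=\pi$. Then the conclusions of Theorems \ref{T1} and \ref{T2} hold.
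\end{proposition}

\begin{proof}
Section 3 and Proposition \ref{RR} are unchanged, and Lemma \ref{dens} holds with a bi-Lipschitz chart. Two points remain.

In Lemma \ref{geo}, only small values of $\delta(x)$ matter, since $|m\cdot\nabla\delta|\le R$. The boundary is $C^{1,1}$ where $\varpi=\pi$, and near any other corner $\Omega$ is the intersection of two $C^2$ domains. So \eqref{ball} holds on each closed arc, with the normal of that arc. Suppose that the nearest point $y$ is a corner with $\varpi<\pi$. Let $\tau$ be the unit tangent pointing into $\bD$, and let $\nu_D,\nu_N$ be the two one-sided normals. If $\varpi<\pi/2$, then $(x-y)\cdot\tau>0$ for all $x\in\Omega$ close to $y$, so $y$ cannot be their nearest point. If $\pi/2\le\varpi<\pi$, then \eqref{S1} gives
\[
\sin\varpi\;m\cdot\tau=-m\cdot\nu_N-\cos\varpi\;m\cdot\nu_D\le0\quad\text{at }y,
\]
and the proof of the lemma applies with $\nu=\nu_D$.

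In Step 3 of the proof of Theorem \ref{T3}, the local form of Neumann regularity shows that $w$ is $H^2$ away from $\bD$. In that step, replace $\chi$ by $(2\chi-1)^+$. This function vanishes where $\delta\le\eps$, takes values in $[0,1]$, tends to $1$ in $\Omega$, and has gradient at most $2\theta$. Proposition \ref{RR} then involves $w$ only where it is $H^2$, and the argument goes through with $2\theta$ in place of $\theta$.
\end{proof}

\end{document}
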